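# EMPIRICAL BAYESIAN CLASSIFICATION FOR CORRELATED OBSERVATIONS WITH ADMIXTURE

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. An unlabeled sample consists of independent effects observed in standard Gaussian noise with an unknown correlation matrix. An effect either is zero or has an unknown distribution symmetric about an unknown point of a given compact interval in $(0,\infty)$. We show that the symmetry allows one to remove the influence of correlation. Suppose that the Bayesian thresholds are simple and lie in a known interval, that the nonzero effects have a density (one uniform law is excluded), and that the correlations obey a given, arbitrarily slow, polynomial bound. Then our classifier has excess error probability $O_p(\sqrt{\ln n}/n)$, the best order possible for independent data. For a class of models with a minority main component, bounded variance, and nonnegative characteristic function of the centered effects, we find the exact minimax exponent when the correlations are at most $\rho$ in modulus. It increases from 0 to 1 in the zone $\ln(1/\rho)\asymp\sqrt{\ln n}$. Without symmetry, the excess cannot be uniformly of smaller order than $\min(\rho,\ln^{-3}n)$.

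## 1. SETTING OF THE PROBLEM

Each object belongs either to a main population (class 1) or to an admixture (class 0), and its class has to be determined from one numerical characteristic. The classifier is constructed from an unlabeled learning sample
$$\xi_j=\theta_j+Z_j,\qquad j=1,\dots,n.$$
The noise $(Z_1,\dots,Z_n)$ has the $N(0,\Sigma)$ distribution, where $\Sigma=\Sigma^{(n)}$ is an unknown correlation matrix. The effects $\theta_j$ are independent, identically distributed, and independent of the noise. With probability $q=1-p$ an object belongs to the admixture, and then $\theta_j=0$. Otherwise $\theta_j-a$ has a symmetric distribution $G$ with characteristic function $u$. The parameters $p\in(0,1)$, $a>0$, and $G$ are unknown.

Let $\phi$ be the standard normal density and let $f=G*\phi$. The characteristic function of $\theta_j$ and the density of $\xi_j$ are
$$\Pi(t)=q+pu(t)e^{iat},\qquad \psi(x)=pf(x-a)+q\phi(x).$$
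Let $L(g)$ be the error probability of a classifier $g\colon\mathbf R\to\{0,1\}$ for a new object. It is minimized by the Bayesian classifier $g^B=I\{h>0\}$, where $h=\psi-2q\phi$. We study the excess error probability
$$\mathcal E(g)=L(g)-L(g^B)=\int|h(x)|\,I\{g(x)\ne g^B(x)\}\,dx.$$

Mixtures of a known and a symmetric component were proposed in [2] for detecting differentially expressed genes. For independent observations and twice differentiable densities, Sugakova [1] constructed classifiers with $\mathcal E=O_p(n^{-4/5})$. Our densities are smoother, and the benchmark for independent data is $\sqrt{\ln n}/n$, as in the estimation of normal mixtures [3].

Test statistics of different genes are correlated, however, and this is a serious obstacle to empirical Bayesian methods [4, 5]. Fan, Han, and Gu [6] correct for correlation when $\Sigma$ is known. For unknown $\Sigma$, Sun and Stephens [7] propose a numerical method that fits a Hermite expansion of the realized noise distribution together with a centered normal scale mixture of effects. Han and Zhang [8] show that, without structural assumptions on the effects, the minimax accuracy of estimating $\psi$ is governed by the effective sample size $n/\lambda_{\max}(\Sigma)$. If all correlations equal $n^{-0.01}$, this size is about $n^{0.01}$.

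We prove that symmetry removes this barrier. In the example just given, the excess error probability has the same limit law as for $n$ independent observations. We also determine how large the correlations must be before the correction fails.

Our starting point is a version of the well-known Hermite expansion of an empirical distribution. Let $H_k=(-1)^k\phi^{(k)}/\phi$ and
$$W_k=\frac1{n\,k!}\sum_{j=1}^nH_k(Z_j),\qquad \bar\rho_k=\frac1{n^2}\sum_{i,j=1}^n|\Sigma_{ij}|^k.$$

**Lemma 1.1** (cf. [9, 10]). *We have $\mathbf EW_k^2\le\bar\rho_k/k!$ for $k\ge1$. If $F(\theta_1,Z_1)$ is square integrable and $F_k=\mathbf EF(\theta_1,Z_1)H_k(Z_1)$, then for every $K\ge1$*
$$\mathbf E\Big|\frac1n\sum_{j=1}^nF(\theta_j,Z_j)-\sum_{k=0}^{K-1}F_kW_k\Big|^2\le\bar\rho_K\,\mathbf E|F(\theta_1,Z_1)|^2.\tag{1}$$

## 2. CONSTRUCTION OF THE CLASSIFIER

Put $\ell=\sqrt{\ln n}$ and $\varphi_n(t)=n^{-1}\sum_je^{it\xi_j}$. Lemma 1.1 with $F=e^{it(\theta+z)}$ gives
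$$\varphi_n(t)=\Pi(t)e^{-t^2/2}P_n(t)+\Delta_n(t),\qquad P_n(t)=\sum_{k<K}W_k(it)^k,\qquad \mathbf E|\Delta_n(t)|^2\le\bar\rho_K.\tag{2}$$
Thus correlation multiplies $\Pi$ by a random polynomial. Symmetry means that $e^{-iat}(\Pi(t)-q)$ is real, so we look for a polynomial multiplier that restores this property. A contrast based on the imaginary part was used for independent data in [11], and the phase of a characteristic function was used for deconvolution with unknown noise in [12].

Fix an integer $K\ge2$ and numbers $R>0$ and $0<a_-\le a_+$. For
$$\vartheta=(a',q',b)\in\Theta=[a_-,a_+]\times[0,1]\times[-1,1]^{K-1}$$
put $Q_b(t)=1+\sum_{k=1}^{K-1}b_k(it)^k$ and
$$U_n(t,\vartheta)=\operatorname{Im}\big\{e^{-ia't}\big(\varphi_n(t)Q_b(t)-q'e^{-t^2/2}\big)\big\}.$$
Let $\hat\vartheta=(\hat a,\hat q,\hat b)$ be a measurable minimizer of $\|U_n(\vartheta)\|^2=\int U_n^2(t,\vartheta)\phi(t)\,dt$ over $\Theta$. Put $\hat Q=Q_{\hat b}$ and
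$$\hat h(x)=\frac1{2\pi}\int_{-\ell}^{\ell}e^{-itx}\varphi_n(t)\hat Q(t)\,dt-2\hat q\phi(x).$$
As in [1], we truncate the argument. The classifier is
$$\hat g(x)=I\{\hat h(\tau(x))>0\},$$
where $\tau(x)$ is the point of $[-R-1,R+1]$ nearest to $x$. We denote by $\hat W_k$ the coefficient of $(it)^k$ in the Taylor series of $1/\hat Q(t)$.

## 3. MAIN RESULTS

The ratio
$$\Lambda(x)=\frac{pf(x-a)}{q\phi(x)}=\frac pq\int e^{x(a+y)-(a+y)^2/2}\,dG(y)$$
is strictly convex. Hence $h=q\phi(\Lambda-1)$ has at most two roots $x_i$. If $p<1/2$, then $\Lambda(0)<1$ and the roots are simple. We use the following assumptions.

- (i) $a\in[a_-,a_+]$, and the roots of $h$ are simple and belong to $[-R,R]$.
- (ii) $G$ has a density and is not the uniform distribution on $[-a,a]$.
- (iii) $\bar\rho_K=O(1/n)$ for the number $K$ used in Section 2.
- (iv) The least eigenvalue of $\Sigma$ is bounded away from zero.

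Condition (iii) holds with any $K>1/\varepsilon$ if $|\Sigma_{ij}|\le Cn^{-\varepsilon}$ for $i\ne j$. It also holds with such $K$ if $|\Sigma_{ij}|\le C|i-j|^{-\varepsilon}$ for some unknown ordering of the objects.

**Theorem 3.1.** *Let $a,p,G$ be fixed and let conditions* (i)–(iii) *hold. Then $\hat a-a$ and $\hat q-q$ are $O_p(n^{-1/2})$, and*
$$\mathcal E(\hat g)=O_p\big(\sqrt{\ln n}/n\big).$$
*For every fixed Borel set $A$,*
$$\frac1n\#\{j:\theta_j=0,\ \xi_j\in A\}=\hat q\sum_{k<K}\hat W_k\int_AH_k\phi\,dx+O_p(n^{-1/2}).\tag{3}$$
*If* (iv) *also holds, then*
$$\frac n{\sqrt{\ln n}}\,\mathcal E(\hat g)\Rightarrow\sum_i\frac{\psi(x_i)}{2\pi|h'(x_i)|}\,\zeta_i^2,\tag{4}$$
*where the $\zeta_i$ are independent standard normal variables.*

The limit (4) depends on neither $\Sigma$ nor $K$. Relation (3) estimates the realized number of false discoveries in a rejection region $A$.

To treat larger correlations we introduce one more assumption.

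- (v) $p_-\le p\le p_+$, $\int y^2\,dG(y)\le c_1$, $u\ge0$ on $\mathbf R$, and $u\ge c_0$ on $[0,\pi/a_-]$.

Here $0<p_-\le p_+<1/2$, $c_1>2$, and $0<c_0<(1+\pi^2/a_-^2)^{-1}$ are given. The inequality $u\ge0$ holds for all centered normal scale mixtures and all symmetric infinitely divisible laws. Let $\mathcal M$ be the class of triples $(a,p,G)$ satisfying (i) and (v). We take $R$ so large that the roots of $h$ lie in $(-R,R)$ when $a=a_-$, $p=p_+$, and $G$ has the Laplace density $e^{-|y|}/2$.

Let $\mathcal A(r)$ be the set of polynomials $1+\sum_{k\ge1}w_k(it)^k$ with real $w_k$ such that $\sum|w_k|r^k\le1/2$. Find the largest $r\in\{1,\dots,n\}$ for which some triple in $\mathcal M$, with characteristic function $\tilde\Pi$ of the effects, and some $\tilde P\in\mathcal A(r)$ satisfy
$$\sup_{|t|\le\ell}\big|\varphi_n(t)-\tilde\Pi(t)\tilde P(t)e^{-t^2/2}\big|<n^{-1/2}\ln n.\tag{5}$$
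Let $\tilde g$ be the Bayesian classifier of such a triple, and put $\tilde g=0$ if there is none. The choice can be made measurable, since (5) is strict and $C[-\ell,\ell]$ is separable. This classifier uses no information about $\Sigma$. We make no claim about its computational cost.

Let $\mathcal S_n$ be the set of correlation matrices with $|\Sigma_{ij}|\le\rho_n$ for $i\ne j$, where $0<\rho_n<1$.

**Theorem 3.2.** *Assume that*
$$\frac{a_-}{\pi}\cdot\frac{\ln(1/\rho_n)}{\sqrt{\ln n}}\to\mu\in[0,\infty].$$
*Put*
$$\kappa=2\mu\big(\sqrt{1+\mu^2}-\mu\big),$$
*with $\kappa=1$ for $\mu=\infty$. Then, for every $\gamma>0$,*
$$\sup_{\mathcal M\times\mathcal S_n}\mathbf P\{\mathcal E(\tilde g)>n^{-\kappa+\gamma}\}\to0,\tag{6}$$
$$\liminf_{n\to\infty}\ \inf_{g_n}\ \sup_{\mathcal M\times\mathcal S_n}\mathbf P\{\mathcal E(g_n)>n^{-\kappa-\gamma}\}\ge\frac12,\tag{7}$$
*where the infimum is over all classifiers constructed from the sample.*

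The last theorem shows that the order in Theorem 3.1 cannot be improved and that symmetry cannot be omitted. Fix $a>0$, $p\in(0,1/2)$, and $\delta>0$. Let $\mathcal N$ be the set of distributions $G$, symmetric or not, whose densities lie between $(1-\delta)e^{-|y|}/2$ and $(1+\delta)e^{-|y|}/2$.

**Theorem 3.3.** *Even if $a$, $p$, and $\Sigma$ are known,*
$$\liminf_{n\to\infty}\ \inf_{g_n}\ \sup_G\mathbf P\{\mathcal E(g_n)>\varepsilon_n\}\ge\frac12$$
*in each of the following cases:*

(a) *$\Sigma$ is the identity matrix, $G$ ranges over the symmetric members of $\mathcal N$, and $\varepsilon_n=o(\sqrt{\ln n}/n)$;*

(b) *$\Sigma_{ij}=\rho_n\in(0,1/2]$ for $i\ne j$, $G$ ranges over $\mathcal N$, and $\varepsilon_n=o(\min(\rho_n,\ln^{-3}n))$.*

## 4. PROOFS OF THE RESULTS

The letters $c$ and $C$ denote positive constants independent of $n$. We often use the relation $\ell^{C\ell}=n^{o(1)}$. For $0<\mu<\infty$ put
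$$s=\sqrt{1+\mu^2}-\mu,\qquad m=\lfloor a_-s\ell/\pi\rfloor,\qquad\rho=\rho_n.$$
Then
$$\kappa=2\mu s=1-s^2,\qquad\rho^{m}=n^{-\kappa/2+o(1)}.\tag{8}$$

*Proof of Lemma 1.1.* The first assertion follows from the identity $\mathbf EH_k(Z_i)H_l(Z_j)=k!\,\Sigma_{ij}^kI\{k=l\}$. The expression in (1) is the average of the residuals $F(\theta_j,Z_j)-\sum_{k<K}F_kH_k(Z_j)/k!$. Each residual has mean zero and variance at most $\mathbf E|F|^2$. For $i\ne j$, integrating out $\theta_i$ and $\theta_j$ shows that their covariance is $\sum_{k\ge K}\Sigma_{ij}^k|F_k|^2/k!$. Its modulus is at most $|\Sigma_{ij}|^K\mathbf E|F|^2$. $\square$

We need three auxiliary results. Let $U$ be obtained from $U_n$ by replacing $\varphi_n(t)$ with $\Pi(t)e^{-t^2/2}$.

**Lemma 4.1.** *Under* (i) *and* (ii), *the smooth map $U\colon\Theta\to L^2(\phi)$ vanishes only at $\vartheta_0=(a,q,0)$, and its derivative at $\vartheta_0$ is injective.*

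*Proof of Lemma 4.1.* By (ii), $u(t)\to0$ as $t\to\infty$. If $U(\vartheta)=0$ and $d=\deg Q_b$, then
$$\operatorname{Im}\{e^{-ia't}(qQ_b(t)-q')\}=-pu(t)\operatorname{Im}\{e^{i(a-a')t}Q_b(t)\}=o(t^d).$$
If the polynomial $qQ_b-q'$ is nonzero, then it has degree $d$, and the left side is not $o(t^d)$ because $a'\ne0$. Hence $b=0$ and $q'=q$. Now $u(t)\sin((a-a')t)\equiv0$ gives $a'=a$.

Suppose that the derivative in a direction $(\dot a,\dot q,\dot b)$ vanishes. Write $\sum\dot b_k(it)^k=A(t)+iB(t)$ with real polynomials $A$ and $B$. Then $A$ is even, $A(0)=0$, $B$ is odd, and
$$qB(t)\cos at-(qA(t)-\dot q)\sin at+pu(t)(B(t)-\dot at)\equiv0.$$
At the points $t=2\pi k/a$ this gives $B(t)=o(t)$, so $B=0$. At the points where $\sin at=1$ it then gives $A(t)=o(t)$, so $A=0$. We are left with $\dot q\sin at=\dot a\,p\,t\,u(t)$. If $\dot a\ne0$, then $u(t)=\sin(at)/(at)$, contrary to (ii). Thus $\dot a=\dot q=0$. $\square$

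**Lemma 4.2.** *Let $0<\mu<\infty$ and $r=\lfloor\rho^{-1/2}/\ell\rfloor$. Suppose that triples $(a,p,G),(\tilde a,\tilde p,\tilde G)\in\mathcal M$ and polynomials $P,\tilde P\in\mathcal A(r)$ satisfy*
$$|\Pi(t)P(t)-\tilde\Pi(t)\tilde P(t)|\le2n^{-1/2}(\ln n)\,e^{t^2/2},\qquad|t|\le\ell.\tag{9}$$
*Then $\sup_x|h(x)-\tilde h(x)|\le n^{-\kappa/2+o(1)}$, uniformly over all such triples and polynomials.*

*Proof of Lemma 4.2.* Call a quantity *small* if its modulus is uniformly at most $n^{-\kappa/2+o(1)}$. By (8), $(\ell/r)^{2m-1}$ is small. We use the following interpolation principle.

($*$) Let $F$ be analytic and bounded by $C$ in $|z|\le r$. If $F$ is small at $2m$ points of $[-\ell,\ell]$ with mutual distances at least $c/\ell$, then $F$ is small on $[-\ell,\ell]$.

Indeed, on this interval $F$ differs from its Taylor polynomial of degree $2m-1$ by $O((\ell/r)^{2m})$. The Lagrange basis polynomials of the given points are bounded there by $(2\ell^2/c)^{2m}=n^{o(1)}$. This proves ($*$).

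The real parts of $\Pi$ and $\tilde\Pi$ are at least $1-2p_+>0$, so their principal logarithms are defined. The function $S=\ln P-\ln\tilde P$ is analytic in $|z|\le r$, with $S(0)=0$ and $|S|\le2$. Hence $|S(z)|\le2|z|/r$. By (8) and (9), $\tilde\Pi/(\Pi e^S)-1$ is small for $|t|\le s\ell$. By continuity from $t=0$,
$$\ln\tilde\Pi(t)-\ln\Pi(t)-S(t)\quad\text{is small for }|t|\le s\ell.\tag{10}$$
Put $\alpha=\arg\Pi$, $\tilde\alpha=\arg\tilde\Pi$, and $\beta(z)=(S(z)-S(-z))/(2i)$. On the real line $\beta=\operatorname{Im}S$.

*Step 1: the centers.* We may assume that $a\le\tilde a$. Let $t_k=\pi k/\tilde a$ for $|k|\le m$. Then $|t_k|\le s\ell$ and $\tilde\alpha(t_k)=0$. Hence $\alpha(t_k)+\beta(t_k)$ is small. Moreover,
$$|\Pi(t_k)|\sin\alpha(t_k)=(-1)^{k+1}pu(t_k)\sin\frac{\pi k(\tilde a-a)}{\tilde a}.\tag{11}$$
By (v), $|\alpha(t_1)|\ge c(\tilde a-a)$. Since $|\beta(t_1)|\le C/r$, we get $m(\tilde a-a)\to0$. As $u\ge0$, it follows from (11) that $(-1)^{k+1}\alpha(t_k)\ge0$ for $1\le k\le m$ and large $n$.

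The numbers
$$\gamma_k=\Big(k\prod_{1\le j\le m,\ j\ne k}(k^2-j^2)\Big)^{-1},\qquad1\le k\le m,$$
also alternate in sign. They satisfy $|\gamma_k|\le1$ and $|\gamma_1|\ge m^{-2m}$. For every odd polynomial $F$ of degree at most $2m-3$ we have $\sum_k\gamma_kF(t_k)=0$, because this sum is a divided difference of order $m-1$ of a polynomial of degree at most $m-2$ in $k^2$.

Applying this to the Taylor polynomial of $\beta$, we see that $\sum\gamma_k\beta(t_k)$ is small. Therefore $\sum\gamma_k\alpha(t_k)$ is small. All terms of the last sum have the same sign, so $\alpha(t_1)$ is small. Hence $\tilde a-a$ is small.

*Step 2: the phases.* By (11), all $\alpha(t_k)$ with $|k|\le m$ are now small, and so are the $\beta(t_k)$. By ($*$), $\beta$ is small on $[-\ell,\ell]$. Then (10) shows that $\tilde\alpha-\alpha$ is small for $|t|\le s\ell$.

*Step 3: the moduli.* On $I=[\pi/(4a_+),\pi/(2a_+)]$ we have $\sin at\ge c$ and
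$$\operatorname{Im}(\tilde\Pi\overline\Pi)=(q\tilde p\tilde u-\tilde qpu)\sin at+O(\tilde a-a),$$
$$q\tilde\Pi-\tilde q\Pi=(q\tilde p\tilde u-\tilde qpu)e^{iat}+O(\tilde a-a).$$
The first expression is small by Step 2, and hence so is the second. By (10), $S-\ln(\tilde q/q)$ is small on $I$. By ($*$), it is small on $[-\ell,\ell]$. Taking $t=0$ shows that $\tilde q-q$ is small, and therefore $S$ is small on $[-\ell,\ell]$.

Now (9) shows that $(\Pi-\tilde\Pi)e^{-t^2/2}$ is small on $[-\ell,\ell]$. The integral of its modulus outside this interval is $O(n^{-1/2})$. Fourier inversion completes the proof. $\square$

For the lower bounds we match characteristic functions at low frequencies, as is done, for example, in [13]. Fix $a>0$ and $p<1/2$. A subscript $*$ refers to the Laplace law $G$, for which $u_*(t)=1/(1+t^2)$. The function $h_*$ has one negative and one positive root.

Call a sequence of entire functions $w_n$ a *perturbation* if $w_n(0)=0$, $w_n(-t)=\overline{w_n(t)}$ for real $t$, and
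$$\sup_{|\operatorname{Im}z|\le1}(1+|z|^2)|w_n(z)|\to0.$$
Shift the contour in the inversion formula to $\operatorname{Im}z=\pm1$. This shows that, for large $n$, the function $u_*+w_n=(1+o(1))u_*$ is the characteristic function of a density $(1+o(1))e^{-|y|}/2$. Both $o(1)$ terms are uniform. The density is symmetric if $w_n$ is even.

We use the even entire cutoff function
$$\chi(z)=\int_{-T}^T\eta^{-1}\phi\big((z-y)/\eta\big)\,dy.$$
For fixed $\eta>0$, $|\operatorname{Im}z|\le1$, and $t=\operatorname{Re}z$, the Gaussian tail bound gives
$$|\chi(z)|\le Ce^{-(|t|-T)_+^2/(2\eta^2)},\qquad|1-\chi(z)|\le Ce^{-(T-|t|)_+^2/(2\eta^2)}.\tag{12}$$

**Lemma 4.3.** (a) *Let two probability densities lie between $ce^{-|x|}$ and $Ce^{-|x|}$, and let $\Gamma$ be the difference of their Fourier transforms. If*
$$[\Gamma]^2:=\sum_\pm\int|\Gamma(t\pm i/2)|^2dt=o(1/n),$$
*then the total variation distance between their $n$-fold products tends to zero.*

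(b) *Let $G_0$ and $G_1$ depend on $n$ and have densities $(1+o(1))e^{-|y|}/2$, uniformly in $y$. Then the roots of $h_0$ and $h_1$ tend to those of $h_*$. If $x_0$ is a root of $h_0$, then for large $n$ and every classifier $g$*
$$\mathcal E_0(g)+\mathcal E_1(g)\ge2c\,h_1(x_0)^2.$$
*Consequently, let $\mathbf P_0,\mathbf P_1$ be the laws of the sample, possibly averaged over a prior on $\Sigma$. If their total variation distance tends to zero, then, uniformly in $g_n$,*
$$\max_{k=0,1}\mathbf P_k\{\mathcal E_k(g_n)\ge c\,h_1(x_0)^2\}\ge\tfrac12-o(1).$$

*Proof of Lemma 4.3.* (a) Let $d$ be the difference of the densities. Their chi-square distance is at most $C\int e^{|x|}d^2(x)\,dx\le C[\Gamma]^2$ by Plancherel's theorem. The chi-square distance between the products is therefore at most $(1+o(1/n))^n-1\to0$.

(b) The functions $h_0,h_1$ converge uniformly to $h_*$ together with their first derivatives, and each has at most two roots. This proves the first assertion. Near a root of $h_*$, the derivatives $h_0'$ and $h_1'$ have the same sign, and their moduli are bounded above and away from zero. The corresponding roots thus satisfy $|x_1-x_0|\ge c|h_1(x_0)|$. Between $x_0$ and $x_1$ the signs of $h_0$ and $h_1$ differ, so
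$$\mathcal E_0(g)+\mathcal E_1(g)\ge\Big|\int_{x_0}^{x_1}\min(|h_0|,|h_1|)\,dx\Big|\ge c(x_1-x_0)^2.$$
The last assertion follows because its two events cover the sample space. $\square$

*Proof of Theorem 3.1.* **The parameters.** By Jensen's inequality and (iii), $\bar\rho_k=O(n^{-k/K})$ for $k\le K$. Hence $W_k=O_p(n^{-k/(2K)})$. Let $Q_n=Q_{b(n)}$ be the Taylor polynomial of degree $K-1$ of $1/P_n$. Its $k$th coefficient is also $O_p(n^{-k/(2K)})$. The polynomial $P_nQ_n-1$ contains only powers of degree at least $K$, so its coefficients are $O_p(n^{-1/2})$.

Put $\vartheta_n=(a,q,b(n))$. This point tends to $\vartheta_0$ in probability and lies in $\Theta$ with probability tending to one. By (2),
$$U_n(t,\vartheta_n)=\operatorname{Im}\big\{e^{-iat}\big(\Pi e^{-t^2/2}(P_nQ_n-1)+\Delta_nQ_n\big)\big\},$$
whence $\|U_n(\vartheta_n)\|=O_p(n^{-1/2})$.

For all $t$ we have $\mathbf E|\varphi_n(t)-\Pi(t)e^{-t^2/2}|^2\le\bar\rho_1\to0$. Hence $U_n-U$ and its gradient tend to zero in probability in $L^2(\phi)$, uniformly on $\Theta$. Lemma 4.1 and compactness give $\hat\vartheta\to\vartheta_0$ in probability. Since the derivative of $U$ at $\vartheta_0$ is injective, with probability tending to one
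$$c|\hat\vartheta-\vartheta_n|\le\|U_n(\hat\vartheta)-U_n(\vartheta_n)\|\le2\|U_n(\vartheta_n)\|.$$
Thus $\hat\vartheta-\vartheta_n=O_p(n^{-1/2})$.

The Taylor coefficients of $1/Q_b$ are polynomials in $b$, so $\hat W_k-W_k=O_p(n^{-1/2})$ for $k<K$. Relation (3) now follows from Lemma 1.1 with $F=I\{\theta=0,z\in A\}$.

**The error probability.** Write
$$\varphi_n\hat Q-\Pi e^{-t^2/2}=\Delta_n+\Delta_n(\hat Q-1)+\Pi e^{-t^2/2}(P_n\hat Q-1).$$
The last two terms have $L^1[-\ell,\ell]$ norm $O_p(n^{-1/2})$, since $\sup_{|t|\le\ell}|\hat Q-1|=O_p(\ell^Kn^{-1/(2K)})$. Also $\int_{|t|>\ell}e^{-t^2/2}dt=O(n^{-1/2})$. Therefore
$$\hat h(x)-h(x)=D_n(x)+O_p(n^{-1/2}),\qquad D_n(x)=\frac1{2\pi}\int_{-\ell}^\ell e^{-itx}\Delta_n(t)\,dt.$$
The same decomposition shows that $\hat h-h$ and $\hat h'-h'$ are uniformly $O_p(\ell^2n^{-1/2})$.

Hence, with probability tending to one, $\hat h$ has exactly one root $\hat x_i$ near each $x_i$ and no other root in $[-R-1,R+1]$. On this event $\hat g$ and $g^B$ differ only between $x_i$ and $\hat x_i$, and $\hat x_i-x_i=-(1+o_p(1))\hat h(x_i)/h'(x_i)$. It follows that
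$$\mathcal E(\hat g)=(1+o_p(1))\sum_i\frac{\big(D_n(x_i)+O_p(n^{-1/2})\big)^2}{2|h'(x_i)|}.\tag{13}$$
Let $k_\ell(y)=\sin(\ell y)/(\pi y)$. Then $D_n(x)$ is the remainder in (1) for $F=k_\ell(x-\theta-z)$. Since $\int k_\ell^2=\ell/\pi$ and $\psi$ is bounded, $\mathbf ED_n^2(x)\le C\ell/n$. This gives $\mathcal E(\hat g)=O_p(\ell/n)$.

**The limit law.** Under (iv) we may write $Z_j=Y_j+\sigma X_j$ with a fixed $\sigma\in(0,1)$. Here the $X_j$ are independent standard normal variables, independent of the Gaussian vector $Y$. Given $Y$, the $\xi_j$ are independent with densities $\psi_\sigma(\cdot-Y_j)$, where $\psi_\sigma$ is the bounded Lipschitz density of $\theta_1+\sigma X_1$.

The variable $\mathbf E[k_\ell(x-\xi_j)\mid Y]$ is a function of $Y_j$ bounded by $\int e^{-\sigma^2t^2/2}dt$. Furthermore,
$$\mathbf E[H_k(Z_j)\mid Y]=(1-\sigma^2)^{k/2}H_k\big(Y_j/\sqrt{1-\sigma^2}\big).$$
Hence $\mathbf E[D_n(x)\mid Y]$ is the remainder in (1) for this bounded function and the vector $Y/\sqrt{1-\sigma^2}$. This vector satisfies (iii), so $\mathbf E[D_n(x)\mid Y]=O_p(n^{-1/2})$.

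The coefficients of $F=k_\ell(x-\theta-z)$ satisfy $|F_k|\le\int|t|^ke^{-t^2/2}dt$. By conditional independence, $W_k-\mathbf E[W_k\mid Y]=O_p(n^{-1/2})$. Thus
$$\sqrt{\frac n\ell}\,D_n(x)=\frac1{\sqrt{n\ell}}\sum_j\big(k_\ell(x-\xi_j)-\mathbf E[k_\ell(x-\xi_j)\mid Y]\big)+o_p(1).$$
The normalized summands are $O(\sqrt{\ell/n})$. The kernel $\pi k_\ell^2/\ell$ is an approximate identity, and $\int|k_\ell(x-y)k_\ell(x'-y)|\,dy=o(\ell)$ for $x\ne x'$. The conditional covariance of the sums at $x$ and $x'$ is therefore
$$\frac{I\{x=x'\}}{\pi n}\sum_j\psi_\sigma(x-Y_j)+o(1).$$
By Lemma 1.1 with $K=1$, it tends in probability to $I\{x=x'\}\psi(x)/\pi$. The conditional Lindeberg theorem and (13) give (4). $\square$

*Proof of Theorem 3.2.* **The upper bound.** Let $0<\mu<\infty$. Use (2) with the least $K$ such that $\rho^K\le1/n$. Then $\bar\rho_K\le2/n$, and $\bar\rho_k\le2\rho^k$ for $k<K$. For the number $r$ of Lemma 4.2,
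$$\mathbf E\sum_{1\le k<K}|W_k|r^k\le\sqrt2\sum_{k\ge1}\ell^{-k}\to0.$$
Lemma 1.1 with $F=i(\theta+z)e^{it(\theta+z)}$ gives $\mathbf E|\Delta_n'(t)|^2\le C/n$. Since $\Delta_n(0)=0$,
$$\mathbf E\sup_{|t|\le\ell}|\Delta_n(t)|^2\le\int_{-\ell}^\ell\mathbf E\big(|\Delta_n|^2+|\Delta_n'|^2\big)dt\le C\ell/n.$$
So, with probability tending to one uniformly, $P_n\in\mathcal A(r)$ and the true triple satisfies (5) with $\tilde P=P_n$. The sets $\mathcal A(r)$ decrease in $r$, and $r\le n$ for large $n$. Hence the selected polynomial also lies in $\mathcal A(r)$. Lemma 4.2 gives $d:=\sup|h-\tilde h|\le n^{-\kappa/2+o(1)}$.

Recall that $\Lambda$ is convex and $\Lambda(0)\le p_+/(1-p_+)<1$. On a half-line that starts at 0 and contains a root $x_i$,
$$|\Lambda(x)-1|\ge(1-\Lambda(0))\,|x-x_i|/|x_i|.$$
On a half-line without a root, $\Lambda\le\Lambda(0)$. Thus $|h(x)|\ge c\min(1,\min_i|x-x_i|)$ for $|x|\le R+1$.

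For large $n$, the classifiers $\tilde g$ and $g^B$ therefore agree at $\pm(R+1)$. They agree beyond these points as well, since both triples satisfy (i). They can differ only within distance $Cd$ of the roots, and $|h|\le d$ wherever they differ. Hence $\mathcal E(\tilde g)\le Cd^2$, which proves (6).

For $\mu=0$, relation (6) is trivial. For $\mu=\infty$ it follows by enlarging $\mathcal S_n$, because $\tilde g$ does not depend on $\rho_n$ and $\kappa\to1$ as $\mu\to\infty$.

**The lower bound.** Let $0<\mu<\infty$. Take $a=a_-$ and $p=p_+$, fix $\eta\in(0,1/8)$, and put
$$r_m=\frac{\pi(m+1/2)}a\sim s\ell,\qquad T=(1-2\eta)r_m,\qquad J=\lceil\eta m\rceil,\qquad\varepsilon=n^{-\kappa/2-4\eta}.$$
We construct two symmetric models whose characteristic functions differ, at low frequencies, almost exactly by a polynomial factor of degree about $2m$. We then hide this factor in the noise.

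*Step 1: rational approximation.* Let
$$\omega(z)=\frac{q\cos az+pu_*(z)}{q\sin az},\qquad\text{so that}\qquad\Pi_*(z)=qe^{iaz}(\omega(z)-i)\sin az.$$
The function $\omega$ is odd, real on the real axis, and bounded on the circles $|z|=r_m$ uniformly in large $m$. Inside such a circle it has simple poles with bounded residues at $\pm i$ and at $\pi k/a$, $|k|\le m$. Put
$$e_k=\frac1{2\pi i}\oint_{|z|=r_m}\omega(z)z^{-k-1}dz,\qquad|e_k|\le Cr_m^{-k}.$$
Let $\omega_1$ be the sum of the principal parts at these poles and of $\sum_{k<J}e_kz^k$. The principal parts contribute nothing to the contour integrals. Hence $\omega-\omega_1=\sum_{k\ge J}e_kz^k$ for $|z|<r_m$.

The function $\nu(z)=q(\omega_1(z)-\omega(z))\sin az$ is entire, even, and real on $\mathbf R$, with $\nu(0)=0$. It satisfies
$$|\nu(z)|\le C(1-\eta)^J\quad\text{for }|\operatorname{Im}z|\le1,\ |z|\le(1-\eta)r_m.\tag{14}$$

Let $j\ge1$ be a fixed integer, to be chosen in Step 3. Define
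$$B(z)=z^{2j+1}(1+z^2)^2\prod_{k=1}^m\Big(1-\frac{a^2z^2}{\pi^2k^2}\Big),$$
$$D=B(\omega_1+i),\qquad v=qB(1+\omega_1^2)\sin az.$$
All poles cancel. Thus $v$ is entire, even, and real on $\mathbf R$, with $v(0)=0$. Also $D(z)=\sum_{k=1}^Kd_k(iz)^k$ with real $d_k$, where now $K\le(2+\eta)m+C$.

Since $\prod_k(1+a^2/(\pi k)^2)<\infty$, we have $\sum|d_k|\le Cm$. In the strip $|\operatorname{Im}z|\le1$,
$$|\nu(z)|+|D(z)|+|v(z)|\le(2+|z|)^{Cm}.\tag{15}$$
This bound is immediate at a fixed distance from the poles of $\omega$ in a slightly wider strip, and it extends to their neighborhoods by the maximum principle.

*Step 2: the two models.* Put
$$\Pi_0=\Pi_*+e^{iaz}\nu\chi,\qquad\Pi_1=\Pi_0+\varepsilon e^{iaz}v\chi.$$
In the part of the strip where $|z|>(1-\eta)r_m$, we have $|t|-T\ge\eta|t|/2$ for large $n$. There (12) and (15) give
$$|\nu\chi|+|v\chi|\le Ce^{-t^2/16}.\tag{16}$$
By (14)–(16), both $\nu\chi$ and $\varepsilon v\chi$ are even perturbations. In view of Lemma 4.3(b) and the choice of $c_0,c_1,R$, the functions $\Pi_0$ and $\Pi_1$ correspond to triples $(a,p,G_0)$ and $(a,p,G_1)$ in $\mathcal M$ for large $n$.

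The function $\Pi^\circ=\Pi_*+e^{iaz}\nu=qe^{iaz}(\omega_1-i)\sin az$ satisfies $\Pi^\circ D=e^{iaz}v$. Consequently,
$$\Pi_1-\Pi_0(1+\varepsilon D)=\varepsilon e^{iaz}(1-\chi)(\nu D-v).\tag{17}$$

*Step 3: separation of the thresholds.* We have
$$h_1(x)-h_0(x)=\frac\varepsilon{2\pi}\int e^{-it(x-a)}v(t)\chi(t)e^{-t^2/2}dt.$$
For real $t$, the product formula for the sine gives
$$v(t)=\frac{t^{2j}(1+t^2)^2|\Pi^\circ(t)|^2}{aq}\prod_{k>m}\Big(1-\frac{a^2t^2}{\pi^2k^2}\Big)^{-1}.$$
For $|t|\le(1-\eta)r_m$ the last product lies between 1 and $e^{Ct^2/m}$. By (14), (16), and dominated convergence,
$$\varepsilon^{-1}(h_1(x)-h_0(x))\to(-1)^j\Psi^{(2j)}(x-a)$$
uniformly in $x$. Here $\Psi$ has the Fourier transform $(aq)^{-1}(1+t^2)^2|\Pi_*(t)|^2e^{-t^2/2}$.

The function $\Psi$ is entire and integrable, and $\int\Psi=1/(aq)$. Let $x_*$ be a root of $h_*$ and let $y=x_*-a$. If $\Psi^{(2j)}(y)=0$ for all $j\ge1$, then $\Psi(y+x)+\Psi(y-x)$ is constant, hence zero. This contradicts $\int\Psi>0$. Choose $j$ with $\Psi^{(2j)}(y)\ne0$. At the root $x_0\to x_*$ of $h_0$ we then have
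$$|h_1(x_0)|\ge c\varepsilon.\tag{18}$$

*Step 4: the prior on $\Sigma$.* Choose an integer $N=O(\ell)$ such that $N>K$ and $\rho^N\le n^{-2}$. Draw $w=(w_1,\dots,w_N)$ uniformly from the probability simplex. Assign the objects independently to $N$ blocks with probabilities $w_b$. Let the correlations equal $\rho$ within a block and 0 between blocks. Then $\Sigma\in\mathcal S_n$.

The noise in block $b$ is $\sqrt\rho\,V_b$ plus independent $N(0,1-\rho)$ variables, where $V$ is a standard Gaussian vector independent of $w$ and of the assignment. Given $(V,w)$, the observations in model $k$ are independent and identically distributed with characteristic function
$$\Pi_k(t)M_w(t)e^{-(1-\rho)t^2/2},\qquad M_w(t)=\sum_bw_be^{it\sqrt\rho\,V_b}.$$

With probability tending to one, $|V_b|\le N$ and $|V_b-V_{b'}|\ge N^{-3}$ for all $b\ne b'$. Fix such a $V$. The estimates below are uniform in it. Let $\lambda_1,\dots,\lambda_N$ be the Lagrange basis polynomials with nodes $V_1,\dots,V_N$. Put
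$$\mathcal D=\sum_{k=1}^Kd_k\rho^{-k/2}\frac{d^k}{dy^k},\qquad w_b'=w_b+\varepsilon\sum_{b'}w_{b'}(\mathcal D\lambda_b)(V_{b'}).$$
By (8),
$$\varepsilon\sum|d_k|\rho^{-k/2}\le\varepsilon n^{(1+\eta/2)\kappa/2+o(1)}\le n^{-3\eta}.$$
The derivatives of $\lambda_b$ at the nodes are bounded by $N^{CN}=n^{o(1)}$. So the matrix of the linear map $w\mapsto w'$ differs from the identity by at most $n^{-2\eta}$ in each entry.

This map preserves $\sum w_b$, because $\sum\lambda_b=1$ and $\mathcal D1=0$. Its Jacobian on the hyperplane $\sum w_b=1$ tends to 1. Moreover, $\mathbf P\{\min w_b<n^{-2\eta}\}\le N^2n^{-2\eta}$, so $w'$ lies in the simplex with probability tending to one. Hence the total variation distance between the laws of $w$ and $w'$ tends to zero.

*Step 5: the models cannot be distinguished.* It remains to compare model 1 given $(V,w)$ with model 0 given $(V,w')$, where $w'$ lies in the simplex. For every polynomial $F$ of degree less than $N$,
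$$\sum_bw_b'F(V_b)=\sum_bw_b(F+\varepsilon\mathcal DF)(V_b).$$
Apply this to the Taylor polynomial of degree $N-1$ of $y\mapsto e^{iz\sqrt\rho\,y}$, where $|\operatorname{Im}z|\le1$. On $[-N,N]$, the remainder and its first $K$ derivatives are bounded by $2(\sqrt\rho N|z|)^N$. Since $\mathcal De^{iz\sqrt\rho\,y}=D(z)e^{iz\sqrt\rho\,y}$, we obtain
$$|M_{w'}(z)-(1+\varepsilon D(z))M_w(z)|\le C(\sqrt\rho N|z|)^N.\tag{19}$$

The difference of the two conditional characteristic functions is $\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\big(\Pi_1-\Pi_0(1+\varepsilon D)\big)M_we^{-(1-\rho)z^2/2},$$
$$\Gamma_2=\Pi_0\big((1+\varepsilon D)M_w-M_{w'}\big)e^{-(1-\rho)z^2/2}.$$
The functions $\Pi_0$ and $M_w$ are bounded on the lines $\operatorname{Im}z=\pm1/2$. By (19), $[\Gamma_2]^2\le\rho^Nn^{o(1)}=o(1/n)$.

To bound $\Gamma_1$, note that
$$\frac{(T-|t|)_+^2}{\eta^2}+t^2\ge\frac{T^2}{1+\eta^2}.$$
For large $n$ we also have $1-\rho\ge(1-\eta)+\eta/2$. Hence (12), (15), and (17) give
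$$[\Gamma_1]^2\le C\varepsilon^2e^{-(1-\eta)T^2/(1+\eta^2)}\int(3+|t|)^{Cm}e^{-\eta t^2/2}dt\le\varepsilon^2n^{-s^2+6\eta+o(1)}.$$
By (8), the right side is $n^{-1-2\eta+o(1)}$.

Since $\sqrt\rho N\to0$, both conditional densities lie between $ce^{-|x|}$ and $Ce^{-|x|}$. Lemma 4.3(a) and Step 4 show that the total variation distance between the averaged laws of the sample tends to zero. By Lemma 4.3(b) and (18), every classifier has excess at least $cn^{-\kappa-8\eta}$ with probability at least $1/2-o(1)$ at some point of $\mathcal M\times\mathcal S_n$. Taking $8\eta<\gamma$ proves (7).

For $\mu=0$, relation (7) follows by shrinking $\mathcal S_n$, since $\kappa\to0$ as $\mu\to0$. For $\mu=\infty$ it follows from the proof of Theorem 3.3(a) below, whose two models belong to $\mathcal M$ when $a=a_-$ and $p=p_+$. $\square$

*Proof of Theorem 3.3.* In both cases $\Pi_0=\Pi_*$, and $x_*$ is the negative root of $h_*$.

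(a) Take $T=\ell/2$, $\eta=1/2$, $y=x_*-a$, and a positive $\varepsilon=o((n\ell)^{-1/2})$. Put
$$\Pi_1=\Pi_*+e^{iaz}w_n,\qquad w_n(z)=\varepsilon\cos(yz)\,(e^{z^2/2}-1)\chi(z).$$
By (12), in the strip $|\operatorname{Im}z|\le1$,
$$(1+|z|^2)|w_n(z)|\le C\varepsilon e^{t^2-2(|t|-T)_+^2}\le C\varepsilon e^{2T^2}=C\varepsilon\sqrt n\to0.$$
Thus $w_n$ is an even perturbation. For $\Gamma=e^{iaz}w_ne^{-z^2/2}$ we have $[\Gamma]^2\le C\varepsilon^2\ell=o(1/n)$. On the other hand,
$$h_1(x_*)=\frac\varepsilon{2\pi}\int\cos^2(yt)\,(1-e^{-t^2/2})\chi(t)\,dt\ge c\varepsilon\ell.$$
Choose $\varepsilon$ so that $\varepsilon_n=o(\varepsilon^2\ell^2)$ and apply Lemma 4.3.

(b) We use a common shift of the sample, as in the lower bound of [8], but keep the atom of the effects at the origin. Take $T=2\ell$, $\eta=1$, and a positive $\varepsilon=o(\min(\sqrt{\rho_n},\ell^{-3}))$. Put
$$\Pi_1=q+pu_*e^{i(a+\varepsilon)z}+q(e^{i\varepsilon z}-1)\chi=\Pi_*e^{i\varepsilon z}-q(e^{i\varepsilon z}-1)(1-\chi).$$
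Since $\varepsilon\ell^3\to0$, the function $e^{-iaz}(e^{i\varepsilon z}-1)\chi$ is a perturbation. Hence $G_1$ has a density $(1+o(1))e^{-|y|}/2$.

Write $Z_j=\sqrt{\rho_n}V+\sqrt{1-\rho_n}X_j$ with independent standard normal $V$ and $X_j$. For a fixed number $v$, compare model 1 given $V=v$ with model 0 given $V=v+\varepsilon/\sqrt{\rho_n}$. By (12), the difference $\Gamma$ of their characteristic functions satisfies
$$[\Gamma]^2\le C_v\int e^{-(T-|t|)_+^2-t^2/2}dt=O(n^{-4/3}).$$
Since $\varepsilon/\sqrt{\rho_n}\to0$, Lemma 4.3(a) and dominated convergence in $v$ show that the total variation distance between the laws of the sample tends to zero.

Finally, $\int|t|(1-\chi(t))e^{-t^2/2}dt\to0$, so
$$h_1(x_*)=\psi_*(x_*-\varepsilon)-\psi_*(x_*)+o(\varepsilon)=-\varepsilon\psi_*'(x_*)+o(\varepsilon).$$
Here $\psi_*'(x_*)>0$, because $x_*<0<a$ and $f_*$ is symmetric and unimodal. Choose $\varepsilon$ so that $\varepsilon_n=o(\varepsilon^2)$ and apply Lemma 4.3(b). $\square$
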